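# Smoothness counts up to twice when learning neural networks to high uniform accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a ReLU network with $d$ inputs, fixed architecture and bounded weights to uniform accuracy $\varepsilon$ takes about $\varepsilon^{-d}$ samples, as many as recovering an arbitrary Lipschitz function. We ask what it is worth, for a general activation, to know that the target is a network and not merely a function of the same smoothness. If the activation is piecewise smooth and its first discontinuous derivative is the $k$-th, smoothness gives the exponent $d/k$. We show that the correct exponent is
$$D=\max\Big\{\frac d{2k},\ \frac{d+k-1}{k^2}\Big\}.$$
For every architecture, $O(\varepsilon^{-D}\log\frac1\varepsilon)$ exact samples or $O(\varepsilon^{-2-D}\log\frac1\varepsilon)$ noisy samples suffice. Given two sufficiently wide hidden layers, the second bound is optimal up to the logarithm for all such activations. So is the first for a class that includes ELU and all integer powers of the ReLU. The network structure thus doubles the rate exactly when $(d-2)(k-2)\ge2$, and never does more.

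## 1 Introduction

Suppose that an unknown function $u$ from a class $U\subset C([0,1]^d)$ is to be reconstructed from $m$ point values, with error at most $\varepsilon$ at every input. Berner, Grohs and Voigtlaender (2023) studied this problem for ReLU networks with a given architecture and bounded coefficients. They found that $m$ must be of order $\varepsilon^{-d}$.

Their matching algorithm is piecewise constant interpolation, and it uses only a Lipschitz bound. The class has finitely many parameters, yet this does not improve the rate at all. Is that a feature of neural networks or a peculiarity of the ReLU? In general, **how much is the network structure worth beyond the smoothness it implies?**

We answer this for piecewise smooth activations $\sigma$. Say that $\sigma$ has *order* $k$ if its first discontinuous derivative is the $k$-th. The networks then have Lipschitz derivatives of order $k-1$, and such functions require $\varepsilon^{-d/k}$ samples in general (Novak, 1988). The exponent for networks turns out to be
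$$D=\max\Big\{\frac d{2k},\ \frac{d+k-1}{k^2}\Big\}.\tag{1}$$

**Theorem 1.1.** *Let $\sigma$ have order $k$, with exponential polynomials as pieces. Consider networks with at least two hidden layers, and with width and coefficient bound sufficiently large in terms of $\sigma$ and $d$. Every algorithm that recovers them to uniform accuracy $\varepsilon$ needs $\Omega(\varepsilon^{-D})$ samples, even if it is adaptive and randomized.*

Our main contribution is the converse.

**Theorem 1.2.** *Let $\sigma$ be any activation of order $k$, and fix any architecture and coefficient bound. There are $O(\varepsilon^{-D}\log\frac1\varepsilon)$ points such that any two networks that agree at these points differ by at most $\varepsilon$ on all of $[0,1]^d$.*

For $d=15$ the exponents are as follows.

| Activation | $k$ | Smoothness exponent $d/k$ | Network exponent $D$ |
|---|---|---|---|
| ReLU, leaky ReLU, SELU | 1 | 15 | 15 |
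| ELU, squared ReLU | 2 | 7.5 | 4 |
| ReLU$^3$ | 3 | 5 | 2.5 |
| ReLU$^5$ | 5 | 3 | 1.5 |

**Remark 1.3.** We have $D=d/k$ if and only if $k=1$ or $d=1$. We have $D=d/(2k)$ if and only if $(d-2)(k-2)\ge2$. In that range a network is as easy to learn as a general function with twice as many derivatives. The curse of dimensionality persists for every $k$.

**Remark 1.4.** The two terms in (1) correspond to two shapes in which a network can hide a peak of height $\varepsilon$. One is a *ball* of radius $\varepsilon^{1/(2k)}$. The other is a *plate* of thickness $\varepsilon^{1/k}$ and diameter $\varepsilon^{1/k^2}$. Theorem 1.2 rests on the fact that no depth and no cancellation between neurons produces a peak of smaller volume.

### 1.1 Related Work

Grohs and Voigtlaender (2024) introduced sampling lower bounds for approximation spaces of ReLU networks. Berner et al. (2023) treated fixed architectures with explicit constants. Our lower bound for exact samples uses their hidden-bump argument, with different bumps.

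The closest work for $k\ge2$ is that of Abdeljawad and Grohs (2023) on approximation spaces for the squared ReLU. They build bumps of radius $1/M$ and height $M^{-8}$, and their recovery order tends to $1/d$ for very well approximable functions. For a fixed architecture this corresponds to an exponent between $d/8$ and $d$.

Analytic activations behave differently. Grohs and Trödler (2026b) show that $2P+1$ exact samples determine a tanh network with $P$ parameters, stably on compact sets of regular parameters. Finite precision brings back lower bounds (Grohs and Trödler, 2026a). Ding et al. (2026) show that ReLU least squares estimators can converge slowly in the uniform norm and study smooth activations as a remedy. Our bounds are sharp for each finite order and include all degenerate parameters.

We borrow several tools. Remez-type estimates for algebraic functions via bounded valence appear in Roytwarf and Yomdin (1997). Removing ridge functions by mixed differences is classical (Pinkus, 2015). So are exponential B-splines (Unser and Blu, 2005), random hitting sets (Haussler and Welzl, 1987), and the cosine substitution for handling the boundary.

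### 1.2 Notation

We write $\varrho(s)=\max\{0,s\}$, $|E|$ for Lebesgue measure, and $\mathbb B(y,s)$ for a real Euclidean ball. The norm of $L^p([0,1]^d)$ is $\|\cdot\|_p$. The measure $\mu$ on $[0,1]^d$ has density $\prod_i\big(\pi\sqrt{x_i(1-x_i)}\big)^{-1}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the activation, the architecture and the coefficient bound. They do not depend on the particular network or on $m$.

## 2 Main Results

### 2.1 Algorithms based on point samples

We use the model of Berner et al. (2023). A deterministic algorithm chooses each sample point as a function of the earlier values and then outputs any function of its data. A randomized algorithm is a measurable family $(A_\omega)$ of deterministic ones, where $A_\omega$ uses $\mathbf m(\omega)$ samples and $\mathbb E\mathbf m\le m$. Put
$$\mathrm{err}^{MC}_m(U,L^p)=\inf_{(A_\omega)}\ \sup_{u\in U}\ \mathbb E\|u-A_\omega(u)\|_p .$$
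We define $\mathrm{err}^{\rm noise}_m(U)$ in the same way for $p=\infty$, with $m$ adaptive samples that are perturbed by independent standard Gaussian noise.

### 2.2 Neural network classes

**Definition 2.1.** A function $\sigma\in C^{k-1}(\mathbb R)$ has *order* $k\ge1$ if finitely many breakpoints divide $\mathbb R$ into intervals on each of which $\sigma$ equals a $C^\infty(\mathbb R)$ function, and $\sigma^{(k)}$ jumps at some breakpoint. It is of *spline type* if, at one such jump, both adjacent pieces are linear combinations of functions $s^je^{\lambda s}$ with $j\in\mathbb N_0$ and $\lambda\in\mathbb R$.

All activations in the table are of spline type. The softsign $s/(1+|s|)$ has order 2 but is not of spline type.

Fix $\sigma$ of order $k$, an architecture $(d,N_1,\dots,N_{L-1},1)$, $c>0$ and $q\in[1,\infty]$. Let $\mathcal H$ be the set of functions
$$T^L\circ\sigma\circ T^{L-1}\circ\dots\circ\sigma\circ T^1,\qquad T^i(x)=W^ix+b^i,$$
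on $[0,1]^d$, where every $W^i$ and $b^i$ has entrywise $\ell^q$ norm at most $c$.

### 2.3 Lower bound

**Theorem 2.2.** *There are $B_0,c_0$, depending only on $\sigma$ and $d$, such that the following holds if $L\ge3$, $N_1,N_2\ge B_0$ and $c\ge c_0$.*

1. *If $\sigma$ is of spline type, then $\mathrm{err}^{MC}_m(\mathcal H,L^p)\gtrsim m^{-1/p-1/D}$ for all $p\in[1,\infty]$.*
2. *In all cases, $\mathrm{err}^{\rm noise}_m(\mathcal H)\gtrsim m^{-1/(2+D)}$.*

The proof is in Appendix A. Finite differences of $\sigma$ give a spline of width $h$ and height $h^k$. Composing it with a function that has a nondegenerate maximum gives the ball. For the plate, we displace the spline in the $x_1$ direction by splines of width $h^{1/k}$ in the other variables. An alternating sum then vanishes wherever one of the displacements does.

### 2.4 Upper bound

The next two theorems hold for every architecture, every $c$, and every activation of order $k$.

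**Theorem 2.3.** *There is $\theta>0$ such that every $f\in\mathcal H-\mathcal H$ satisfies*
$$\mu\big(\{|f|\ge\theta\|f\|_\infty\}\big)\ \ge\ \theta\,\|f\|_\infty^{D}.$$
*In particular, $\|f\|_\infty\lesssim\|f\|_{L^p(\mu)}^{p/(p+D)}$ for $1\le p<\infty$.*

Both exponents are optimal for the classes in Theorem 2.2, by Lemma A.1.

**Theorem 2.4.** *Let $m\ge2$, and draw $x_1,\dots,x_m$ independently from $\mu$. With probability at least $1-1/m$, all $u,\tilde u\in\mathcal H$ satisfy*
$$\|u-\tilde u\|_\infty\lesssim\max_i|u(x_i)-\tilde u(x_i)|+\Big(\frac{\log m}m\Big)^{1/D}.$$
*Moreover, for all $p\in[1,\infty]$,*
$$\mathrm{err}^{MC}_m(\mathcal H,L^p)\lesssim\Big(\frac{\log m}m\Big)^{\frac1p+\frac1D},\qquad \mathrm{err}^{\rm noise}_m(\mathcal H)\lesssim\Big(\frac{\log m}m\Big)^{\frac1{2+D}}.$$
*These bounds are attained without adaptivity, by interpolation in $\mathcal H$ and by least squares, respectively.*

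Both theorems are proved in Appendix B. For $k\ge2$, the proof of Theorem 2.3 examines a ball of radius about $h^{1/k}$ around a peak of height about $h^k$.

1. We express the value at the peak as a polynomial in the signs of the pre-activations. A group of neurons contributes noticeably only if the product of their pre-activations is not too small.
2. We show that such a sum of signs, being nonzero at one point, is nonzero on a large set. A Remez-type inequality transfers this to the network.
3. Terms whose kinks are nearly flat are removed by random mixed differences. For $k=2$ this removes all nonconstant terms.
4. For $k\ge3$, curvature matters. We find a cluster of kinks with nonzero total jump and follow it along its curved surfaces. The total jump is again a sum of signs, in one dimension less.

## 3 Discussion and Limitations

**Discussion.** The order of the kink determines how average accuracy converts into uniform accuracy, and with it the optimal sampling rates. In dimension $d\ge2$, activations with a corner are the only ones of finite order for which generic smoothness methods attain the optimal rate. The exponent does not depend on the depth once $L\ge3$.

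**Limitations and Outlook.** Our constants are not explicit and may grow very quickly with the architecture. A logarithmic gap remains, and we make no claim about running time. The lower bound for exact samples is proved only for spline type activations. For $\varrho^k$, the ball needs only the architecture $(d,2d,k+2,1)$, whereas our plate needs width exponential in $d$. In the plate regime we do not know whether smaller networks have a better rate.

## References

- A. Abdeljawad and P. Grohs. Sampling complexity of deep approximation spaces. arXiv:2312.13379, 2023.
- J. Berner, P. Grohs and F. Voigtlaender. Learning ReLU networks to high uniform accuracy is intractable. ICLR, 2023.
- Y. Ding, R. Li, J. Liu and L. Xue. Mitigating the curse of dimensionality in uniform convergence of deep neural networks via smooth activations. arXiv:2606.05599, 2026.
- P. Grohs and M. Trödler. Limitations of learning tanh neural networks with finite precision. arXiv:2606.11104, 2026a.
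- P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026b.
- P. Grohs and F. Voigtlaender. Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces. Found. Comput. Math. 24, 2024.
- D. Haussler and E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom. 2, 1987.
- W. K. Hayman. *Multivalent Functions*, 2nd ed. Cambridge University Press, 1994.
- E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.
- A. Pinkus. *Ridge Functions*. Cambridge University Press, 2015.
- N. Roytwarf and Y. Yomdin. Bernstein classes. Ann. Inst. Fourier 47, 1997.
- J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. Ann. Statist. 48, 2020.
- M. Unser and T. Blu. Cardinal exponential splines: Part I. IEEE Trans. Signal Process. 53, 2005.

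## A Proof of the lower bound in Section 2.3

### A.1 Construction of balls and plates

**Lemma A.1.** *For the classes in Theorem 2.2 and all small $t>0$, there are $M\asymp t^{-D}$ disjoint boxes $Q_\ell\subset[\frac14,\frac34]^d$ of volume $\asymp t^D$ and networks $u_\ell\in\mathcal H$ with*
$$\|u_\ell\|_\infty\lesssim t,\qquad\|u_\ell\|_p\gtrsim t^{1+D/p},\qquad|u_\ell|\lesssim t^{1+D}\ \text{ outside }Q_\ell .$$
*If $\sigma$ is of spline type, then $u_\ell=0$ outside $Q_\ell$.*

*Proof.* Put $h=t^{1/k}$ and $\rho=h^{1/k}$.

**Step 1: A spline.** Let $s_*$ be a breakpoint as in Definition 2.1, with adjacent pieces $\sigma_\pm$. For spline type, choose real $\lambda_1,\dots,\lambda_n$ such that $\prod_l(\partial-\lambda_l)$ annihilates $\sigma_\pm$. Otherwise take $n\ge k^2(1+D)$ and all $\lambda_l=0$. Write $\prod_l(1-e^{\lambda_lh}X)=\sum_{i=0}^na_iX^i$.

Choose the sign so that $\chi(s)=\pm1_{s>0}(\sigma_+-\sigma_-)(s_*+s)\asymp\varrho(s)^k$ near $0$. With the same sign, put
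$$\tilde\beta_h(s)=\pm\sum_ia_i\sigma(s_*+s-ih),\qquad\beta_h(s)=1_{s\le nh}\sum_ia_i\chi(s-ih).$$
Then $\beta_h$ vanishes outside $(0,nh]$, is $O(h^k)$, and is $\asymp s^k$ on $[0,h]$. On a fixed neighborhood of $0$, the difference $\tilde\beta_h(s)-\beta_h(s)$ equals, up to sign, $\sum_ia_i\sigma_-(s_*+s-ih)$ or the same sum for $\sigma_+$. It is therefore zero for spline type and $O(h^n)$ otherwise.

Below, $\kappa>0$ is a small constant that keeps all arguments in this neighborhood, and $y\in[\frac13,\frac23]^d$.

**Step 2: The ball.** If $k\ge2$, pick $b_2$ inside a piece with $\sigma''(b_2)\ne0$. For the right choice of sign,
$$\Lambda(x)=\pm\sum_{i=1}^d\big[\sigma(b_2+\kappa(x_i-y_i))+\sigma(b_2-\kappa(x_i-y_i))-2\sigma(b_2)\big]\asymp|x-y|^2$$
on the cube. Hence $\beta_h(h-\Lambda)$ is supported in a box of volume $\asymp h^{d/2}=t^{d/(2k)}$. It is $\gtrsim t$ on a fixed fraction of that box.

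**Step 3: The plate.** Pick $b_1$ inside a piece with $\sigma'(b_1)\neq0$. The map $\iota(s)=\sigma(b_1+s)-\sigma(b_1)$ is bi-Lipschitz near $0$. Put $\psi_1=\iota(\kappa(x_1-y_1))$ and $\psi_i=\beta_\rho(\kappa(x_i-y_i))$ for $i\ge2$. Consider
$$\sum_{S\subset\{2,\dots,d\}}(-1)^{|S|}\,\beta_h\Big(\psi_1-\sum_{i\in S}\psi_i\Big).$$
If $\psi_i=0$ for some $i\ge2$, the terms cancel in pairs. Since $|\psi_i|\lesssim\rho^k=h$ for $i\ge2$, all terms vanish unless $|\psi_1|\lesssim h$. So the support lies in a box of volume $\asymp h\rho^{d-1}=t^{(d+k-1)/k^2}$.

Suppose that $\kappa(x_i-y_i)\in[\rho/2,\rho]$ for all $i\ge2$. Then these $\psi_i$ are at least $\theta h$, for a constant $\theta\in(0,1)$. If also $\psi_1\in[\theta h/2,\theta h]$, only the term $S=\emptyset$ survives, and it is $\gtrsim t$. These conditions hold on a fixed fraction of the box.

**Step 4: Networks.** Take the shape whose box has volume $\asymp t^D$, and replace each $\beta$ by $\tilde\beta$. This gives a network with two hidden layers whose widths and coefficients are bounded in terms of $\sigma$ and $d$. For spline type, the function is unchanged. Otherwise it changes by $O(\rho^n)=O(t^{1+D})$, since $\tilde\beta_h$ is uniformly Lipschitz. Apply $\iota$ a further $L-3$ times, pad with zero weights, and let $y$ run through a suitable grid. ∎

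### A.2 Proof of Theorem 2.2

For part 1, choose $t\asymp m^{-1/D}$ with $M\ge4m$. With probability at least $1/2$, the algorithm $A_\omega$ uses at most $2m$ points. On input $0\in\mathcal H$ it then misses at least half of the boxes. For each missed box $A_\omega(u_\ell)=A_\omega(0)$, and so
$$\|u_\ell-A_\omega(u_\ell)\|_p+\|A_\omega(0)\|_p\ge\|u_\ell\|_p.$$
Averaging over $\ell$ and $\omega$ gives $\mathrm{err}_m^{MC}\ge\frac18\min_\ell\|u_\ell\|_p\gtrsim m^{-1/p-1/D}$.

For part 2, note that $\sum_\ell u_\ell(x)^2\lesssim t^2$ for all $x$. The laws of the data under $0$ and $u_\ell$ satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_\ell)=\frac12\mathbb E_0\sum_iu_\ell(x_i)^2$. For some $\ell$ this is $\lesssim mt^2/M\asymp mt^{2+D}$. Let $t$ be a small multiple of $m^{-1/(2+D)}$. By Pinsker's inequality the two laws are within total variation distance $1/2$. The expected error on one of the two targets is then at least $\|u_\ell\|_\infty/4\gtrsim t$. ∎

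## B Proof of the upper bound in Section 2.4

In B.1–B.3, constants in a conclusion depend only on $k$, the dimension, the number and complexity of the functions involved, and the constants in the hypotheses. They never depend on the scales or on the coefficients $c_S$.

### B.1 Small values of algebraic functions

Call a function on a complex ball *tame* if it is holomorphic, real at real points, and has a semialgebraic graph of bounded complexity. Real polynomials of bounded degree are tame. By the Tarski–Seidenberg theorem, so are the products, compositions and implicit functions formed below.

**Lemma B.1.** *Let $K\subset\mathbb B(y,s)\subset\mathbb R^n$ be a convex body containing $y$, and let $\phi$ be tame on the complex ball of radius $2s$ about $y$. For each $\kappa>0$ there is a constant $\theta>0$ such that $|\phi|\ge\theta|\phi(y)|$ on all but a fraction $\kappa$ of $K$.*

*Proof.* By polar coordinates about $y$, it suffices to treat $K=[0,1]$, $y=0$, and nonconstant $\phi$ on the disc of radius 2. The fibers of $\phi$ are discrete and semialgebraic, so they have at most $\nu=O(1)$ points. Perturbing the value shows that this also holds with multiplicities. For such $\nu$-valent functions, Cartwright's theorem (Hayman, 1994, Theorem 2.3) gives
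$$\max_{|\zeta|\le3/2}|\phi(\zeta)|\le C_\nu\max_{0\le i\le\nu}|\phi^{(i)}(0)|.$$
Normalize the last maximum to 1, so that $|\phi(0)|\le1$. By Montel's theorem, every sequence of such functions has a subsequence converging uniformly on $|\zeta|\le5/4$. The limit is holomorphic and not identically zero, so it has finitely many zeros in $[0,1]$. Hence $|\{x\in[0,1]:|\phi(x)|<\theta\}|\to0$ as $\theta\to0$, uniformly in $\phi$. ∎

### B.2 Following a cluster of kinks

Let $0<h\le1$ and $r:=\sqrt h\le\rho\le1$. A *configuration* consists of functions $z_1,\dots,z_N$, a finite list $\mathcal T$ of test functions, and a sum
$$\Psi=\sum_{S\in\mathcal S}c_S\prod_{j\in S}\operatorname{sgn}z_j\qquad\text{with }\Psi(0)\ne0,$$
where $\mathcal S$ is a family of subsets of $\{1,\dots,N\}$. The $z_j$ and the test functions must be tame on the complex ball of radius $\rho$ about $0\in\mathbb R^n$. We also require
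$$|\nabla z_j|+|\nabla^2z_j|\lesssim1\ \text{ on that ball},\qquad\eta_j:=|z_j(0)|\gtrsim h.$$
We use three terms.

- A real point $x$ is *faithful* if $|\phi(x)|\gtrsim|\phi(0)|$ for all $\phi\in\mathcal T$.
- A real point $x$ has *clearance* $\delta$ if $|z_j(x)|\gtrsim\eta_j+\delta|\nabla z_j(x)|$ for all $j$. The origin always has clearance $h$.
- A *witness set* is a measurable set of faithful points at which $\Psi\ne0$.

**Lemma B.2.** *Let $n\ge2$, $h\le\delta_0\le\delta_1\le r$ and $\delta_1\le R\le\rho$. Suppose that the origin has clearance $\delta_0$. Suppose also that each nonempty $S\in\mathcal S$ has a leader $j(S)\in S$ such that $\eta_i\gtrsim\delta_1$ for all other $i\in S$. Then one of the following holds.*

**(a)** *There is a faithful point $y$ with $|y|\le\delta_1/2$, clearance $\delta_1$ and $\Psi(y)\neq0$. There is also a witness set in $\mathbb B(0,\delta_1)$ of volume $\gtrsim\delta_1^n$.*

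**(b)** *There are $\delta\in[\delta_0,\delta_1]$, a subfamily $\mathcal S'$ whose leaders satisfy $\eta_{j(S)}<\delta$, a list $\mathcal T'$, and a sum*
$$G=\sum_{S\in\mathcal S'}\pm c_S\operatorname{sgn}P_S\qquad\text{with }G(0)\ne0.$$
*The $P_S$ and the members of $\mathcal T'$ are tame on the ball of radius 2 in $\mathbb C^{n-1}$. With $a=\min\{\rho,h/\delta\}$,*
$$|P_S|\lesssim1,\qquad|P_S(0)|\gtrsim\prod_{i\in S\setminus\{j(S)\}}\min\{1,\eta_i/a\}.$$
*Every witness set $E'\subset\mathbb B(0,\min\{1,R/a\})$ for $(G,\mathcal T')$ yields a witness set $E\subset\mathbb B(0,R)$ for $(\Psi,\mathcal T)$ with $|E|\gtrsim\delta a^{n-1}|E'|$.*

*Proof.* **Step 1: Good points on a line.** Put $g_j=|\nabla z_j(0)|$. Choose orthonormal coordinates $(s,x')$ with $|\partial_sz_j(0)|\gtrsim g_j$ for all $j$; a random direction does this with positive probability.

Let $\delta\in[\delta_0,\delta_1]$ and $a=\min\{\rho,h/\delta\}$, so that $a\ge\delta$. Call $j$ *steep* if $\delta g_j\ge\eta_j$. Then $g_j\gtrsim a$, so for a small constant $\kappa_0>0$,
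$$|\nabla z_j-\nabla z_j(0)|\le\tfrac12|\partial_sz_j(0)|\quad\text{on the complex ball of radius }\kappa_0a.\tag{2}$$
Fix a sufficiently small constant $\kappa\ll\kappa_0$. On $0\le s\le4\kappa\delta$, a steep $z_j(s,0)$ is monotone with slope of size $\asymp g_j$. Any other $z_j$ varies there by at most $sg_j+O(s^2)\le\eta_j/2$, since $\delta^2\le h$. Together with Lemma B.1, this gives $s_\delta\in[\kappa\delta,2\kappa\delta]$ such that $(s_\delta,0)$ is faithful and
$$|z_j(s_\delta,0)|\gtrsim\eta_j+\delta g_j\quad\text{for all }j.\tag{3}$$
Again because $\delta^2\le h$, this point has clearance $\delta$.

The clearance of the origin implies $\Psi(s_{\delta_0},0)=\Psi(0)$ if $\kappa$ is small. Suppose that also $\Psi(s_{\delta_1},0)=\Psi(0)$, and put $y=(s_{\delta_1},0)$. No $z_j$ vanishes on a ball of radius $\asymp\delta_1$ about $y$. Lemma B.1 on that ball gives (a).

**Step 2: The cluster.** Otherwise there are $\delta<\delta'\le2\delta$ in $[\delta_0,\delta_1]$ such that $\Psi$ differs at $(s_\delta,0)$ and $(s_{\delta'},0)$. Let $J$ be the set of $j$ for which $z_j$ has different signs at these two points.

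Each $j\in J$ is steep at scale $\delta$ and has a root in $(0,4\kappa\delta)$. Hence $\eta_j\le C\kappa\delta$, with $C$ independent of $\kappa$. For small $\kappa$ it follows that $\eta_j<\delta$, and that a set $S$ can meet $J$ only in its leader. For indices outside $J$, the bound in (3) holds on the whole segment between the two points, by Step 1.

Write $x'=\kappa a\xi$ with $|\xi|<2$. For $j\in J$, the map $s\mapsto s-z_j(s,x')/\partial_sz_j(0)$ is a contraction of the disc $|s|\le\kappa_0a/2$, by (2). So $z_j(\cdot,x')$ has a unique zero $\tau_j(x')$ there. The function $\tau_j$ is tame, and $|\nabla\tau_j|\le C$.

For $j\in J$ and $i\notin J$ put $z_{ji}(\xi)=z_i(\tau_j(x'),x')$. Then
$$|z_{ji}(0)|\gtrsim\eta_i+\delta g_i,\qquad|z_{ji}(\xi)|\lesssim|z_{ji}(0)|+a.$$
Let $\mathcal S'$ consist of the sets whose leader lies in $J$, and define
$$P_S=\prod_{i\in S\setminus\{j(S)\}}\frac{z_{j(S)i}}{|z_{j(S)i}(0)|+a},\qquad G=\sum_{S\in\mathcal S'}\operatorname{sgn}\big(\partial_sz_{j(S)}(0)\big)\,c_S\operatorname{sgn}P_S.$$
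The stated bounds on $P_S$ hold. The values of $\Psi$ at our two points differ by $\pm2G(0)$, so $G(0)\ne0$.

Let $\mathcal T'$ consist of all $z_{ji}$ and all functions $\xi\mapsto\phi(\tau_j(x')-\tau_j(0),x')$ with $\phi\in\mathcal T$ and $j\in J$.

**Step 3: Lifting a witness set.** Let $\xi\in E'$. For $j\in J$ and $i\notin J$, faithfulness gives
$$|z_{ji}(\xi)|\gtrsim h+\delta g_i\ge\delta(a+g_i).$$
Also $|\nabla z_i|\lesssim a+g_i$ within distance $a$ of the origin. So there is $\ell\asymp\delta$, with $\ell\le\kappa\delta$, such that no $z_i(\cdot,x')$ with $i\notin J$ vanishes on
$$\bigcup_{j\in J}[\tau_j(x')-\ell,\ \tau_j(x')+\ell].$$
The increments of $\Psi(\cdot,x')$ across the components of this union sum to $2G(\xi)\ne0$. Thus $\Psi\ne0$ at an endpoint of some component. Moreover, $\Psi$ is constant on the interval of length $\ell$ from that endpoint to the nearest $\tau_j(x')$.

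This interval lies within $5\kappa\delta$ of $\tau_j(x')-\tau_j(0)$. The point $(\tau_j(x')-\tau_j(0),x')$ is faithful by the choice of $\mathcal T'$. By Lemma B.1 in the variable $s$, half of the interval is faithful as well. All these points have norm at most $C\kappa(a|\xi|+\delta)\le R$. Fubini's theorem gives (b). ∎

**Lemma B.3.** *Let $n\ge2$, $\rho=1$ and $h\le R\le1$, and suppose that $|S|\le1$ for all $S\in\mathcal S$. Then $\mathbb B(0,R)$ contains a witness set of volume $\gtrsim\min\{h^{n/2},hR^{n-1}\}$.*

*Proof.* Apply Lemma B.2 with $\delta_0=h$ and $\delta_1=\min\{r,R\}$. Case (a) gives the claim directly. In case (b) all $P_S$ equal 1, so $G$ is a nonzero constant. By Lemma B.1 we may take $E'$ to fill half of the allowed ball. Since $h\le\delta\le r$,
$$|E|\gtrsim\delta\min\{h/\delta,R\}^{n-1}\ge\min\{h^{n/2},hR^{n-1}\}.\qquad∎$$

### B.3 The support of a sum of signs

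**Proposition B.4.** *Let $k\ge2$ and $\rho=h^{1/k}$. Consider a configuration in dimension $d$ in which the $z_j$ and the test functions are polynomials of bounded degree. Suppose that the $z_j$ have bounded coefficients and that $h\le\eta_j\lesssim\rho$. Let the leader $j$ of each nonempty $S\in\mathcal S$ be an index with smallest $\eta_j$, and suppose that*
$$\eta_j\prod_{i\in S\setminus\{j\}}\frac{\eta_i}{\eta_j^{1/k}}\ \ge\ h.\tag{4}$$
*Then $\mathbb B(0,2\rho)$ contains a witness set of volume $\gtrsim V:=\min\{h^{d/2},h\rho^{d-1}\}$.*

*Proof.* **Step 1: Low dimensions.** For $d=1$, all signs are constant on an interval of length $\asymp h=V$, and Lemma B.1 applies.

For $d=2$, the polynomials $\prod_{i\in S}(z_i(\rho\xi)/\rho)$ have bounded coefficients. By (4) and $\eta_j^{1/k}\ge\rho$, their modulus at $0$ is at least $h/\rho$. Apply Lemma B.3 to these products, with $h/\rho$ in place of $h$ and $R=1$. This gives volume $\gtrsim\rho^2\cdot h/\rho=V$. From now on $d\ge3$.

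**Step 2: Scales.** Put
$$\delta_*=h^{k/(2k-2)},\qquad R_*=\sqrt{\delta_*},\qquad w(\delta)=h\,\delta^{1/k-1}.$$
Then $h\le\delta_*\le r\le R_*\le\rho$. The function $w$ decreases, with $w(h)=\rho$ and $w(\delta_*)=r$. We claim that
$$\delta_*(\rho r)^{(d-1)/2}\ge V,\qquad\delta_*rR_*^{d-2}\ge V.\tag{5}$$
Indeed, $V=h^{\max\{e_1,e_2\}}$ with $e_1=d/2$ and $e_2=1+(d-1)/k$. The two left sides are powers of $h$ with exponents
$$\frac k{2k-2}+\frac{(d-1)(k+2)}{4k}\qquad\text{and}\qquad\frac12+\frac{dk}{4k-4}.$$
For $k=2$ both equal $e_2$. For $k=3$ they equal $(e_1+e_2)/2$ and $(e_1+3e_2)/4$. For $k\ge4$ they are at most $(9d+7)/24$ and $\frac12+\frac d3$, hence at most $e_1$.

Next, for $0<b\le\rho$ and $S\in\mathcal S$ with leader $j$,
$$\prod_{i\in S\setminus\{j\}}\min\{1,\eta_i/b\}\gtrsim\min\{1,w(\eta_j)/b\}.\tag{6}$$
To see this, let $S_b$ be the set of non-leaders with $\eta_i<b$. We may assume that it is nonempty. Every factor $\eta_i/\eta_j^{1/k}$ in (4) is $\lesssim1$, and $\eta_j^{1/k}\ge b$. Therefore
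$$\prod_{i\in S_b}\frac{\eta_i}b\gtrsim\Big(\frac{\eta_j^{1/k}}b\Big)^{|S_b|}\frac h{\eta_j}\ge\frac{w(\eta_j)}b.$$

Call a nonempty $S$ *thick* if its leader has $\eta_j\ge\delta_*$, and *thin* otherwise. By (6) with $b=\rho$, the non-leaders of a thin set satisfy $\eta_i\gtrsim r$.

Finally, suppose that case (b) of Lemma B.2 occurs with all $|P_S(0)|\gtrsim w/a$, for some number $w$ with $r\le w\le\min\{a,R\}$. Apply Lemma B.3 to $G$, with $w/a$ in place of $h$, and lift the result. This gives a witness set of volume
$$\begin{aligned}&\gtrsim\delta\min\big\{(aw)^{\frac{d-1}2},\ w\min\{a,R\}^{d-2}\big\}\\&\ge\min\big\{h^{d/2},\ \delta(\rho w)^{\frac{d-1}2},\ \delta wR^{d-2}\big\}.\end{aligned}\tag{7}$$
Here we used $wa^{d-2}\ge(aw)^{(d-1)/2}$ and $\delta(hr/\delta)^{(d-1)/2}=h^{d/2}(r/\delta)^{(d-3)/2}\ge h^{d/2}$.

**Step 3: Gaining clearance.** All non-leaders satisfy $\eta_i\gtrsim\delta_*$. Apply Lemma B.2 with $\delta_0=h$, $\delta_1=\delta_*$ and $R=\rho$.

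In case (b), the inequality $\eta_{j(S)}<\delta$ and (6) allow $w=w(\delta)$ in (7). The third term in the last line of (7) is then at least the second. The second is a monomial in $\delta\in[h,\delta_*]$, with endpoint values $h\rho^{d-1}$ and $\delta_*(\rho r)^{(d-1)/2}$. By (5), we are done.

We may therefore assume case (a). It gives a faithful point $y$ with $|y|\le\delta_*/2$, clearance $\delta_*$, and $\Psi(y)\ne0$.

**Step 4: Removing the thick terms.** For thick $S$ put
$$K_S=\{v\in\mathbb B(0,R_*):|\langle\nabla z_i(0),v\rangle|\le\eta_i\text{ for all }i\in S\}.$$
Split $\mathbb B(0,R_*/2)$ into $\lesssim\prod_{i\in S}\max\{1,R_*/\eta_i\}$ parts on which each of these linear forms varies by at most $\eta_i$. Every part has a translate inside $K_S$. Hence
$$|K_S|\gtrsim R_*^d\prod_{i\in S}\min\{1,\eta_i/R_*\}\gtrsim\delta_*rR_*^{d-2}\ge V.$$
The middle inequality is clear if the leader has $\eta_j\ge R_*$. Otherwise it follows from (6) and $\eta_jw(\eta_j)\ge\delta_*w(\delta_*)=\delta_*r$.

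Let $\gamma>0$ be a small constant, to be fixed in Step 5. Draw independent uniform vectors $v_S\in\gamma K_S$. For a collection $T$ of thick sets, put $y_T=y+\sum_{S\in T}v_S$. For small $\gamma$ we have $|y_T|\le R_*$. Lemma B.1 on $\prod_S\gamma K_S$ shows that, with probability at least $3/4$,
$$|\phi(y_T)|\gtrsim|\phi(y)|\quad\text{for all }T\text{ and all }\phi\in\mathcal T\cup\{z_1,\dots,z_N\}.\tag{8}$$
The constant in (8) does not depend on $\gamma$.

For $T\ne\emptyset$, the density of $y_T$ is $O(\gamma^{-d}/V)$. Suppose that, with probability at least $1/2$, some such $T$ has $\Psi(y_T)\neq0$. Then one fixed $y_T$ is faithful and has $\Psi(y_T)\ne0$ with probability $\gtrsim1$. The density bound gives the required witness set.

Otherwise we can fix the $v_S$ so that (8) holds and $\Psi(y_T)=0$ for all $T\ne\emptyset$. Define
$$\Psi^*(x)=\sum_T(-1)^{|T|}\Psi(y_T+x),$$
so that $\Psi^*(0)=\Psi(y)\neq0$. Let $\Psi^\circ$ be the same expression with all thick terms of $\Psi$ deleted.

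For thick $S$, $i\in S$ and $|\zeta|\le2R_*$, we have
$$|z_i(\zeta+v_S)-z_i(\zeta)|\lesssim\gamma(\eta_i+R_*^2)\le2\gamma\eta_i.$$
If both points give the same signs, the terms of $S$ belonging to $T$ and $T\cup\{S\}$ cancel. Consequently, for any constant $\theta>0$ and all $\gamma$ small in terms of $\theta$,
$$\Psi^*(x)=\Psi^\circ(x)\quad\text{if }|x|\le R_*\text{ and }|z_i(y_T+x)|\ge\theta\eta_i\text{ for all }i,T.\tag{9}$$
In particular, $\Psi^\circ(0)\ne0$ by (8).

**Step 5: The thin terms.** Regard $\Psi^\circ$ as a configuration in the functions $z_i(y_T+\cdot)$, with the inherited leaders. As test functions take all $\phi(y_T+\cdot)$ with $\phi$ as in (8). We have
$$|z_i(y_T)|\gtrsim\eta_i+\delta_*|\nabla z_i(y)|,\qquad|\nabla z_i(y_T)|\lesssim|\nabla z_i(y)|+R_*.$$
So the origin has clearance $\delta_0=\min\{\delta_*,h/R_*\}$. All non-leaders have modulus $\gtrsim r$ there. Apply Lemma B.2 with $\delta_1=r$ and $R=R_*$.

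Case (a) gives volume $\gtrsim r^d\ge V$. In case (b), (6) allows $w=r$ in (7). If $\delta\ge\delta_*$, then (7) is at least $V$ by (5). If $\delta\ge h/R_*$, the last two terms of (7) are at least $hr(\rho r)^{(d-3)/2}$ and $hrR_*^{d-3}$. Both are at least $h^{d/2}$.

Thus $\Psi^\circ$ has a witness set $E\subset\mathbb B(0,R_*)$ with $|E|\gtrsim V$, and its constants do not depend on $\gamma$. We can therefore fix $\gamma$ so small that (9) applies on $E$. For each $x\in E$, some $\Psi(y_T+x)$ is then nonzero, and all points $y_T+x$ are faithful for the original configuration. One $T$ serves a fixed fraction of $E$. Translating that part by $y_T$ gives a witness set in $\mathbb B(0,2R_*)\subset\mathbb B(0,2\rho)$. ∎

### B.4 Proof of Theorem 2.3

**Step 1: Removing the boundary.** Assume $f\neq0$, and compose $f$ with $x\mapsto((1-\cos x_i)/2)_i$. This map sends the uniform distribution on the torus to $\mu$. After a translation, the resulting periodic function, still called $f$, attains its maximum modulus at $0$. For $k=1$ we have $D=d$, and the claim follows from Lipschitz continuity.

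Let $k\ge2$, $h\le1$ and $\rho=h^{1/k}$. We will find a subset of $\mathbb B(0,2\rho)$ of volume $\gtrsim V=(h^k)^D$ on which
$$|f(x)|\ge\theta_0|f(0)|-Ch^k,\tag{10}$$
for constants $\theta_0,C>0$. Taking $h^k$ to be a small multiple of $|f(0)|$ then proves the theorem.

**Step 2: Freezing the gates.** If $s_\nu$ are the breakpoints, then $\sigma=\sigma_0+\sum_\nu\sigma_\nu\,\varrho(\cdot-s_\nu)^k$ with smooth functions $\sigma_0,\sigma_\nu$. Use one index for each pair of a neuron and a breakpoint, ordered by layer. Then $f=z_{N+1}$, where
$$z_j(x)=\Gamma_j\big(x,\varrho(z_1(x))^k,\dots,\varrho(z_{j-1}(x))^k\big).$$
The $\Gamma_j$ are smooth. On bounded sets, their derivatives of each order are bounded uniformly over $\mathcal H-\mathcal H$.

For $\alpha\in[0,1]^N$ define
$$Z_j(x,\alpha)=\Gamma_j(x,Y_1,\dots,Y_{j-1}),\qquad Y_j=\alpha_jZ_j^k,\qquad F=Z_{N+1}.$$
Induction on $j$ gives
$$|Z_j(x,\alpha)-z_j(x)|\lesssim\max_{i\le N}\big|\alpha_i-1_{z_i(x)>0}\big|\,|z_i(x)|^k.\tag{11}$$

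Each $z_j$ has Lipschitz derivatives of order $k-1$. Its Taylor polynomial $p_j$ of degree $k-1$ at $0$ therefore satisfies $|z_j-p_j|\lesssim h$ on $\mathbb B(0,2\rho)$. Put $\alpha_j(x)=1_{p_j(x)>0}$. This differs from $1_{z_j(x)>0}$ only if $|z_j(x)|\lesssim h$.

Let $F_\alpha$ be the Taylor polynomial of $F(\cdot,\alpha)$ of degree $k^2-1$ at $0$. By (11) and $\rho^{k^2}=h^k$,
$$f(x)=F_{\alpha(x)}(x)+O(h^k)\quad\text{on }\mathbb B(0,2\rho).\tag{12}$$

**Step 3: Interactions between gates.** Put $\eta_j=|z_j(0)|$. There is a constant $C_1\ge1$ such that $\alpha_j(x)=\alpha_j(0)$ on the ball whenever $\eta_j>C_1\rho$. Freeze these coordinates of $\alpha$, let the others range over $[0,1]$, and set $x=0$. By (11), $|Z_j|\lesssim\eta_j+h$.

If $\eta_j<h$, then $|\partial_{\alpha_j}F|\lesssim|Z_j|^k\lesssim h^k$. So we may freeze these coordinates at $\alpha_j(0)$ too, at a cost of $O(h^k)$. The remaining indices form the set $I=\{j:h\le\eta_j\le C_1\rho\}$.

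Fix a nonempty $S\subset I$ and let $\eta=\min_{i\in S}\eta_i$. For $T\subset S$ put $\omega_T=\prod_{i\in T}(\eta_i^k/\eta)$ and $\partial_T=\prod_{i\in T}\partial_{\alpha_i}$. We claim that
$$|\partial_TZ_j|,\ |\partial_TY_j|\lesssim\eta\,\omega_T\quad\text{for all }j\text{ and }\emptyset\ne T\subset S.\tag{13}$$
We use induction on $j$. By the chain rule, $\partial_TZ_j$ is a sum over partitions of $T$. A partition into $l\ge1$ blocks contributes $O(\eta^l\omega_T)=O(\eta\omega_T)$. The same argument treats $Y_j$ if $j\notin T$.

If $j\in T$, then $\partial_TY_j=\partial_{T\setminus\{j\}}(Z_j^k)$. Here a partition into $l$ blocks, with $0\le l\le k$, contributes at most a constant times
$$\eta_j^{k-l}\eta^l\omega_{T\setminus\{j\}}\le\eta_j^k\omega_{T\setminus\{j\}}=\eta\,\omega_T.$$
This proves (13).

On $\{0,1\}^I$, expand
$$F(0,\alpha)=\sum_{S\subset I}c_S\prod_{j\in S}(2\alpha_j-1).$$
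Each $c_S$ is $2^{-|S|}$ times an average of $\partial_SF$. For nonempty $S$, (13) gives $|c_S|\lesssim\eta\omega_S$, which is exactly the $k$-th power of the left side of (4). Sets that violate (4) thus contribute only $O(h^k)$.

Let $\mathcal S$ consist of $\emptyset$ and the sets satisfying (4), and put $\Psi=\sum_{S\in\mathcal S}c_S\prod_{j\in S}\operatorname{sgn}p_j$. At every point of the ball where no $p_j$ with $j\in I$ vanishes,
$$F_{\alpha(x)}(0)=\Psi(x)+O(h^k).\tag{14}$$
In particular, $f(0)=\Psi(0)+O(h^k)$.

**Step 4: From nonzero to large.** Let $\mathcal T$ consist of the $p_j$ with $j\in I$ and the $F_\alpha$ with $\alpha\in\{0,1\}^N$. Proposition B.4 provides a constant $\theta_1>0$ with the following property. For *every* choice of coefficients on $\mathcal S$, a sum of signs that is nonzero at $0$ is nonzero on a subset of volume at least $\theta_1V$ of
$$\Omega=\{x\in\mathbb B(0,2\rho):|\phi(x)|\ge\theta_1|\phi(0)|\text{ for all }\phi\in\mathcal T\}.$$

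Call a vector in $\{\pm1\}^I$ *heavy* if $(\operatorname{sgn}p_j)_{j\in I}$ equals it on a subset of $\Omega$ of volume at least $2^{-N}\theta_1V$. Consider the span of the monomials on $\{\pm1\}^I$ indexed by $\mathcal S$. An element of this span that vanishes at all heavy vectors must vanish at the sign vector of the origin. On the span, evaluation at that vector is therefore a linear combination of evaluations at heavy vectors.

The coefficients of this combination can be taken to be $O(1)$. Indeed, for given $N$ there are only finitely many possibilities for $I$, $\mathcal S$ and the sign vectors involved.

Hence $|\Psi(x)|\gtrsim|\Psi(0)|$ on a subset of $\Omega$ of volume $\gtrsim V$. On this subset, (12) and (14) give
$$|f(x)|\ge\theta_1|F_{\alpha(x)}(0)|-O(h^k)\ge\theta_0|f(0)|-O(h^k).$$
This is (10). ∎

### B.5 Proof of Theorem 2.4

Networks depend on their bounded parameters in a Lipschitz manner. For $\zeta=m^{-1-1/D}$, the sets $\mathcal H$ and $\mathcal H-\mathcal H$ therefore contain uniform $\zeta$-nets of size $m^{O(1)}$.

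Put $\beta=C\log m/m$ with $C$ large. For each $g$ in the net of $\mathcal H-\mathcal H$, consider the sets $\{|g|\ge\theta\|g\|_\infty\}$ and $\{|g|>\zeta\}$. By a union bound, with probability at least $1-1/m$, each of them that has $\mu$-measure at least $\beta$ contains a sample point.

On this event, Theorem 2.3 shows that each $g$ in the net satisfies $\theta\|g\|_\infty^D<\beta$ or $\max_i|g(x_i)|\ge\theta\|g\|_\infty$. Approximating $u-\tilde u$ by such a $g$ proves the first claim.

Fix sample points from this event, and let $\tilde u\in\mathcal H$ interpolate $u$ at them. The approximating $g$ has $|g(x_i)|\le\zeta$ for all $i$. Thus $\|g\|_\infty\lesssim\beta^{1/D}$ and $\mu(\{|g|>\zeta\})<\beta$. Since the density of $\mu$ is bounded below,
$$\|u-\tilde u\|_p\lesssim\zeta+\beta^{1/p}\|g\|_\infty\lesssim\beta^{1/p+1/D}.$$

For noisy data we use Lemma 4 of Schmidt-Hieber (2020). It applies to i.i.d. sample points with law $\mu$, standard Gaussian noise, and a uniformly bounded class that contains the target and has uniform $\zeta$-covering number $\mathcal N$. It bounds the risk of the least squares estimator $\hat u$ by
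$$\mathbb E\|\hat u-u\|_{L^2(\mu)}^2\lesssim\frac{1+\log\mathcal N}m+\zeta.$$
For $\mathcal H$, the right side is $O(\log m/m)$. Theorem 2.3 gives $\|\hat u-u\|_\infty^{2+D}\lesssim\|\hat u-u\|^2_{L^2(\mu)}$, and Jensen's inequality completes the proof. ∎
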